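\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\T}[1]{\bm{\mathcal{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Tensor Completion at the Degrees-of-Freedom Limit\\ via a Decorrelated Low-Rank Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n_1\times n_2\times n_3$ tensor of tubal rank $r$ has $r(n_1+n_2-r)n_3$ degrees of freedom. Existing guarantees for efficient completion require more entries than this by constant or logarithmic factors. We remove these factors for tensors with uniformly random singular vectors. Whenever the sampling rate exceeds the degrees of freedom per entry, an iteration with one tensor singular value decomposition (t-SVD) per step converges linearly from the zero tensor, in the large size limit. The rate is explicit and does not depend on the singular values. This holds for long tubes with slices of any fixed shape. It also holds for large square slices of proportional rank, which includes matrix completion. Below the same sampling rate no method is stable under noise. The proof has two parts. We show that random entry sampling, although it never satisfies the tensor restricted isometry property, acts on the iterates as white Gaussian noise. We also give a closed-form correction of the truncated SVD whose risk at every complex matrix of rank $r$ is at most the noise variance times the degrees of freedom.
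\end{abstract}

\section{Introduction}

Tensor completion asks for a multidimensional array, such as a video, from a subset of its entries. In the t-SVD framework \cite{KM2011} the array is assumed to have low tubal rank. An $n_1\times n_2\times n_3$ tensor of tubal rank $r$ has $N=n_1n_2n_3$ entries and $\rho N$ degrees of freedom, where
\begin{equation}\label{rho}
\rho=\frac{r(n_1+n_2-r)}{n_1n_2}.
\end{equation}
Thus $\rho$ is the natural limit for the fraction of entries that must be observed.

Tensor nuclear norm minimization completes incoherent tensors at a sampling rate that exceeds $\rho$ by constant and logarithmic factors \cite{ZA2017,LFLY2018}. For Gaussian measurements, about $3\rho N$ measurements suffice \cite{LFLY2018}. For matrices, recent work has brought convex and nonconvex completion to the optimal order, or close to it \cite{Yan2026,CLY2026}. These bounds do not reach the constant in (\ref{rho}), although some algorithms approach it in experiments \cite{ZN2022}.

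Our starting point is the low-rank approximation pursuit of Xu \cite{Xu2020}, which extends the greedy matrix methods of \cite{WLLFDY2015,XX2017}. It computes one t-SVD per iteration and fits a few weights by least squares. The aim of \cite{Xu2020} is linear convergence from an almost optimal number of measurements. Its recovery bound, however, covers only a limited number of iterations, and it assumes the tensor restricted isometry property (TRIP). Entry sampling never has this property, because a tensor supported on one unobserved entry has tubal rank one. The experiments in \cite{Xu2020} do use entry sampling, and one of them keeps the frame size fixed while the number of frames grows. We show that this regime has an exact theory, in which linear convergence is possible at every sampling rate above $\rho$.

Let $\T Y$ be the target. Each position belongs to $\Omega$ independently with probability $p\in(0,1)$, and we observe
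\begin{equation}\label{obs}
\T B=P_\Omega(\T Y+\sigma\T W).
\end{equation}
Here $P_\Omega$ sets the entries outside $\Omega$ to zero, $\T W$ has independent $N(0,1)$ entries, and $\sigma\ge0$ is known. The objects $\T Y$, $\T W$ and $\Omega$ are independent. Noiseless completion is the case $\sigma=0$.

Our method replaces the least squares weights by weights that make the new error uncorrelated with the sampling noise. This principle comes from orthogonal and vector approximate message passing \cite{MP2017,RSF2019}. It was applied to low-rank matrices, and tested on completion, in \cite{XYMM2019}. Romanov and Gavish \cite{RG2018} observed numerically that message passing with optimal singular value shrinkage comes close to the counting limit for dense random measurements. Two things are needed for a completion theorem at that limit. The first is a proof that the Gaussian description of the iterates is valid for entry sampling and spectral nonlinearities. The closest universality theorems \cite{DLS2023,WZF2024} concern coordinatewise nonlinearities. The second is a proof that the iteration cannot stall at an intermediate error level, whatever the singular values are.

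The contributions of this paper are the following.
\begin{itemize}
\item For every $p>\rho$ we obtain linear convergence of the mean squared error, with a factor arbitrarily close to
\[
\frac{\rho(1-p)}{p(1-\rho)}<1 .
\]
For long tubes the algorithm is explicit and needs no knowledge of the singular values (Theorem \ref{thmL}).
\item We obtain the same threshold and rate for large square slices and any fixed $n_3\ge1$. Here the shrinkage functions depend on the limiting singular value distributions (Theorem \ref{thmS}). In both regimes stable recovery is impossible for $p<\rho$ (Theorem \ref{thmlow}).
\item We prove that entry sampling acts as white Gaussian noise on decorrelated t-SVD iterations, although the same set $\Omega$ is used in every step (Theorem \ref{thmG}). This takes the place of the TRIP.
\item We give an estimator of complex rank-$r$ matrices whose risk never exceeds $r(n_1+n_2-r)$ times the noise variance (Theorem \ref{thmD}). A bound of this kind was known asymptotically for fixed rank \cite{GD2014}. Ours holds for all sizes and ranks.
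\end{itemize}
The completion theorems assume uniformly random singular vectors. They are asymptotic, with the size tending to infinity before the number of iterations. They give any prescribed mean squared error in the noiseless case, and we do not claim exact recovery at a finite size.

Section II fixes the notation and the models. Section III constructs the algorithm. Section IV proves the Gaussian equivalence, and Section V proves convergence. Section VI contains the lower bound and two examples.

\section{Notations and Preliminaries}

\subsection{Notations}

Tensors are real and are written in bold script. We assume $1\le r<n_1\le n_2$. For tensors we use the normalized inner product and norm
\[
\langle\T X,\T X'\rangle=\frac1N\sum_{i,j,t}\T X_{ijt}\T X'_{ijt},\qquad |\T X|^2=\langle\T X,\T X\rangle .
\]
For matrices, $\|X\|$ is the Frobenius norm and $X\cdot X'=\operatorname{Re}\tr(X^*X')$. A tensor is \emph{white} if its entries are independent $N(0,1)$ variables. A \emph{standard} complex matrix has independent circular Gaussian entries of variance one. The entrywise product is $\circ$, and $W_2$ is the quadratic Wasserstein distance. We put
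\[
\xi=\frac{\mathbf 1_\Omega-p}{p},\qquad a=\frac{1-p}{p}.
\]
The entries of $\xi$ are independent and bounded, with mean zero and variance $a$. Limits of random quantities are limits in probability.

\subsection{Fourier Slices and the T-SVD}

Let $\omega=e^{-2\pi\mathrm i/n_3}$. The \emph{slice} of $\T X$ at frequency $\ell\in\mathbb Z_{n_3}$ is
\[
\hat X^{(\ell)}=n_3^{-1/2}\sum_{t\in\mathbb Z_{n_3}}\omega^{\ell t}\,\T X(:,:,t).
\]
The slices at $\ell$ and $-\ell$ are complex conjugates, and $N|\T X|^2=\sum_\ell\|\hat X^{(\ell)}\|^2$. The slices of a white tensor with $0<\ell<n_3/2$ are independent standard complex matrices. The t-product $*$ multiplies corresponding slices, up to a factor $\sqrt{n_3}$. The t-SVD consists of the SVDs of the slices, and the tubal rank is the largest rank of a slice \cite{KM2011}.

\subsection{Random Tensors of Low Tubal Rank}

In both models below, $\T Y$ has tubal rank at most $r$, and $|\T Y|^2\to v_0>0$.

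\begin{dfn}[Model L, long tubes]
The numbers $n_1,n_2,r$ are fixed and $n_3\to\infty$. Fix a partition of $(0,1/2)$ into finitely many intervals of positive length. A \emph{band} consists of the frequencies $\pm\ell$ with $\ell/n_3$ in one interval. The slices $\hat Y^{(\ell)}$, $0<\ell<n_3/2$, are independent. In band $b$ they have a law $\mu_b$ that has a finite second moment and is invariant under $Y\mapsto UYV^*$ for unitary $U,V$. The at most two real slices have squared norm $o(n_3)$.
\end{dfn}

\begin{dfn}[Model S, large square slices]
The number $n_3\ge1$ is fixed, $n_1=n_2=n\to\infty$, and $r/n\to\alpha\in(0,1)$. We write $\rho$ for the limit $\alpha(2-\alpha)$. Each set $\{\ell,-\ell\}$ is a band. For $0\le\ell\le n_3/2$, the left and right singular vector matrices of the slices are Haar distributed, independently of each other and of the singular values. They are orthogonal for real slices and unitary otherwise. In band $b$, the empirical singular value law of $\hat Y^{(\ell)}/\sqrt n$ converges in $W_2$ to a compactly supported law $\mu_b$.
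\end{dfn}

No bound on the condition number is assumed, and the energy may differ arbitrarily between bands. Both models contain the usual test tensor
\begin{equation}\label{factor}
\T Y=(n_2n_3)^{-1/2}\,\T A*\T C,\qquad \T A\in\R^{n_1\times r\times n_3},\ \ \T C\in\R^{r\times n_2\times n_3}\ \text{ independent and white}.
\end{equation}
We write $|\T X|_b^2$ for the average of $\|\hat X^{(\ell)}\|^2/(n_1n_2)$ over band $b$, and $\langle\cdot,\cdot\rangle_b$ for the associated inner product. The limiting fraction of frequencies in band $b$ is $\pi_b$.

\section{Decorrelated Low-Rank Pursuit}

We first describe the operation applied to one slice. Let $X\in\C^{n_1\times n_2}$ have the SVD $X=\sum_i\sqrt{\lambda_i}\,u_iv_i^*$ with $\lambda_1>\dots>\lambda_{n_1}$. Put
\[
c_i=\sum_{j\ne i,\ \min(i,j)\le r}\frac1{\lambda_i-\lambda_j},
\]
and, for $\tau>0$,
\begin{equation}\label{gdef}
T(X)=\sum_{i>r}\sqrt{\lambda_i}\,u_iv_i^*,\qquad C(X)=\sum_ic_i\sqrt{\lambda_i}\,u_iv_i^*,\qquad g_\tau=T+2\tau C .
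\end{equation}
Thus $X-T(X)$ is the truncated SVD, and $X-g_\tau(X)$ is a correction of it. Let
\[
q=(n_1-r)(n_2-r)=(1-\rho)n_1n_2 .
\]

\begin{theorem}\label{thmD}
Let $Y\in\C^{n_1\times n_2}$ have rank at most $r$, and let $X=Y+\sqrt\tau Z$ with $Z$ standard. Then $\E\|T(X)\|^2\le q\tau$, and
\[
\E\|X-g_\tau(X)-Y\|^2\le r(n_1+n_2-r)\,\tau .
\]
\end{theorem}

The proof uses Stein's unbiased risk estimate \cite{Stein1981,CST2013}. We write $\dv$ for one half of the real divergence, so that $\dv X=n_1n_2$.

\begin{lemma}\label{lemSure}
Wherever the $\lambda_i$ are distinct, $\dv T\le q$ and
\begin{equation}\label{sure}
2\tau\dv g_\tau-\|g_\tau\|^2=2\tau q-\|T\|^2 .
\end{equation}
Let $g$ be $T$ or $g_\tau$, and let $X=A+\sqrt s Z$ with any matrix $A$ and any $s>0$. Then $\E\|g(X)\|^2<\infty$ and
\begin{equation}\label{stein}
\E\,(X-A)\cdot g(X)=s\,\E\dv g(X).
\end{equation}
Moreover $\E\|g_\tau(X)\|^2\le K(1+\|A\|^2)$, where $K$ depends only on $n_1,n_2,s,\tau$.
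\end{lemma}

\begin{proof}
Let $d=n_2-n_1$ and $\Delta=\prod_{i<j}(\lambda_i-\lambda_j)$. In the variables $\lambda$, Lebesgue measure has density proportional to $J=\Delta^2\prod_i\lambda_i^d$. A field $g=\sum_i\phi_i(\lambda)\sqrt{\lambda_i}u_iv_i^*$ moves $\lambda_i$ with velocity $2\lambda_i\phi_i$. With $A_i=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$, we get
\begin{equation}\label{divf}
\dv g=J^{-1}\sum_i\partial_i(\lambda_i\phi_iJ)=\sum_i\big[(1+d)\phi_i+\lambda_i\partial_i\phi_i+2\lambda_i\phi_iA_i\big].
\end{equation}
Put $B_i=A_i-c_i$. Then $B_i=0$ for $i\le r$, and for $i>r$ it is the analogue of $A_i$ for the variables $\lambda_{r+1},\dots,\lambda_{n_1}$. Hence $2\sum_i\lambda_iB_i=(n_1-r)(n_1-r-1)$, and
\[
\dv T=q+2\sum_{i>r}\lambda_ic_i=q+2\,T\cdot C .
\]
This is at most $q$ because $c_i<0$ for $i>r$.

Next, $\sum_ic_i=0$ and $2c_iA_i-c_i^2=A_i^2-B_i^2$. Therefore
\[
\dv C-\|C\|^2=\sum_i\lambda_i(\partial_iA_i+A_i^2)-\sum_i\lambda_i(\partial_iB_i+B_i^2).
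\]
The first sum equals $\Delta^{-1}\sum_i\lambda_i\partial_i^2\Delta$. Its numerator is an antisymmetric polynomial of lower degree than $\Delta$, so it vanishes. The second sum vanishes for the same reason. Thus $\dv C=\|C\|^2$, and expanding $\|T+2\tau C\|^2$ gives (\ref{sure}).

For the fields in the lemma, $J\|g\|^2$ is a polynomial in $\lambda$, so $\E\|g(X)\|^2<\infty$. Each $\lambda_i\phi_iJ$ is a polynomial that vanishes where two of the $\lambda_j$ agree and where $\lambda_i=0$. Average the density of $X$ over left and right unitary rotations, and integrate (\ref{divf}) by parts over $\lambda_1>\dots>\lambda_{n_1}>0$. There are no boundary terms. Since $g$ commutes with the rotations, this gives (\ref{stein}). Finally, (\ref{sure}), (\ref{stein}) and the Cauchy--Schwarz inequality give
\[
\E\|g_\tau\|^2\le 2\tau\sqrt{n_1n_2/s}\,\big(\E\|g_\tau\|^2\big)^{1/2}+\E\|X\|^2,
\]
which proves the last claim.
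\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
The function $\|T\|^2$ is the squared distance to the matrices of rank at most $r$. It is locally Lipschitz, with gradient $2T$ almost everywhere. By Lemma \ref{lemSure},
\[
\frac{d}{ds}\E\|T(Y+\sqrt sZ)\|^2=\E\dv T(Y+\sqrt sZ)\le q .
\]
The expectation vanishes at $s=0$, so $\E\|T(X)\|^2\le q\tau$. By (\ref{stein}) and (\ref{sure}), the risk equals
\[
n_1n_2\tau-2\tau\E\dv g_\tau+\E\|g_\tau\|^2=n_1n_2\tau-2q\tau+\E\|T\|^2\le(n_1n_2-q)\tau .\qedhere
\]
\end{proof}

Algorithm \ref{alg} is the method for Model L. The maps $T$ and $g_\tau$ act slice by slice.

\begin{algorithm}[htb]
\caption{Decorrelated Low-Rank Pursuit for Tensor Completion}\label{alg}
\begin{algorithmic}
\REQUIRE $\T B$, $\Omega$, $p$, $\sigma$, the rank bound $r$, the bands, and $\varepsilon>0$. Set $\T X_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{Step 1:} Set $\T R=\T B-P_\Omega(\T X_k)$, $\ \hat\tau_0=\sigma^2+(1-p)|\T R|^2/p^2$ and $\hat\tau=(1+\varepsilon)\hat\tau_0$. Stop if $\hat\tau=0$.
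\STATE \textbf{Step 2:} Draw a new white tensor $\T W_k$ and compute the t-SVD of
$\T Q=\T X_k+\T R/p+\sqrt{\varepsilon\hat\tau_0}\,\T W_k$.
\STATE \textbf{Step 3:} In each band $b$, set
\[
\hat\gamma_b=\max\Big\{\frac{1-\rho}2,\ 1-\rho+\frac{|g_{\hat\tau}(\T Q)|_b^2-|T(\T Q)|_b^2}{2\hat\tau}\Big\},\qquad
\T X_{k+1}=\T Q-\frac{g_{\hat\tau}(\T Q)}{\hat\gamma_b}.
\]
Set the real slices of $\T X_{k+1}$ to zero.
\ENDFOR
\ENSURE The last iterate.
\end{algorithmic}
\end{algorithm}

Step 1 estimates the variance of the sampling noise from the residual. Step 2 forms a noisy copy of the target, and the small added noise keeps the denominators in $c_i$ under control. In Step 3, identity (\ref{sure}) shows that $\hat\gamma_b$ estimates the mean divergence of $g_{\hat\tau}$ per entry. The update therefore has mean divergence zero.

One iteration takes $O(N(n_1+\log n_3))$ operations. If an output of tubal rank $r$ is wanted, truncating the t-SVD of $\T X_K$ at most doubles $|\T X_K-\T Y|$.

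\section{Gaussian Equivalence of Entry Sampling}

Let $\T E=\T Y+\sigma\T W-\T X_k$. Then
\begin{equation}\label{pseudo}
\T X_k+\T R/p=\T Y+\sigma\T W+\xi\circ\T E .
\end{equation}
We want to treat $\xi\circ\T E$ as independent white noise, although $\T E$ depends on $\Omega$. In this section we justify this for polynomial iterations, in the size limit of either model.

A \emph{word} and a \emph{trace} in $n_1\times n_2$ matrices are expressions of the form
\[
n_2^{-j}X_1X_2^*X_3\cdots X_{2j+1},\qquad n_1^{-1}n_2^{-j}\tr(X_1X_2^*\cdots X_{2j}^*).
\]
A \emph{closed monomial} is a product of traces, possibly empty, times an integer power of a variable $\zeta$. An \emph{open monomial} is a closed monomial times one word. In Model S we allow no traces in open monomials. Closed and open polynomials are real linear combinations of such monomials.

Polynomials are applied to tensors slice by slice, with $\zeta=\omega^\ell$. An open polynomial gives a real tensor. A closed polynomial $F$ is averaged over $\ell$ and gives a real number $F[\,\cdot\,]$.

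Let $\T G$ be a finite list of independent white tensors, independent of $\Omega$. Let $\GG_s(F)$ be the limit of $\E F[\T G,\sqrt s\,\T G']$, where $\T G'$ is another independent white tensor. For an open polynomial $h(G,Z)$, we define the closed polynomials
\[
|h|^2=\frac{\tr(hh^*)}{n_1n_2},\qquad \partial h=\frac1{n_1n_2}\sum_{i,j}\frac{\partial h_{ij}}{\partial Z_{ij}},
\]
where $Z^*$ is held fixed in the derivative.

\begin{dfn}[Polynomial scheme]
A polynomial scheme is a finite sequence
\[
\T H_0=h_0(\T G),\qquad \T Z_k=\xi\circ\T H_k,\qquad \T H_{k+1}=h_{k+1}(\T G,\T Z_k),
\]
with open polynomials $h_k$ that satisfy the following condition. With $s_0=a\,\GG_0(|h_0|^2)$ and $s_{k+1}=a\,\GG_{s_k}(|h_{k+1}|^2)$,
\begin{equation}\label{free}
\GG_{s_k}(\zeta^j\,\partial h_{k+1})=0\qquad\text{for all integers }j .
\end{equation}
\end{dfn}

\begin{theorem}\label{thmG}
For every polynomial scheme and every closed polynomial $F$,
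\[
F[\T G,\T Z_k]\to\GG_{s_k}(F),\qquad |\T H_k|^2\to s_k/a,\qquad\langle\T Z_k,\T H_k\rangle\to0
\]
in mean square.
\end{theorem}

The proof expands these quantities in diagrams. Diagram expansions and their two-edge cuts are familiar from traffic probability \cite{Male2020} and from \cite{DLS2023,WZF2024}.

\subsection{Diagrams}

Choose a monomial of $F$ as the root of a tree, with one downward edge for each occurrence of an argument. An edge labelled by a white tensor ends in a leaf. An edge labelled $\T Z_j$ is called \emph{masked}. It ends in a vertex at which we choose a monomial of $h_j$, and the construction continues from there. To treat $|\T H_k|^2$ and $\langle\T Z_k,\T H_k\rangle$, we expand root edges labelled $\T H_k$ in the same way, but leave them unmasked. Edges that do not end in leaves are \emph{internal}. Two edges are \emph{nested} if one lies below the other.

A \emph{diagram} $\Gamma$ is such a tree together with a pairing of leaves that carry the same white tensor. We regard paired leaves as joined. Let $\kappa(\Gamma)$ be the product of the coefficients of its monomials.

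Direct an edge upward if the path from the root to it, including the edge itself, contains an even number of adjoints. Otherwise direct it downward. When the monomials are written in terms of tensor entries, each edge carries a position $(i,j,t)$, and the following rules hold at every vertex.
\begin{itemize}
\item The incoming edges are matched with the outgoing edges so that matched edges have equal row indices. A second matching does the same for column indices.
\item The sum of the outgoing $t$'s minus the sum of the incoming $t$'s is a constant modulo $n_3$. We call it the \emph{shift} of the vertex. Up to sign it is the exponent of $\zeta$.
\end{itemize}
Shifts are added as integers in Model L, and modulo $n_3$ in Model S.

By Wick's formula, $\E F$ is a sum over diagrams and over assignments of positions in which paired leaves agree. Each term contains the expectation of the product of the entries of $\xi$ on the masked edges. Suppose that there are $m$ pairs. The Fourier normalizations multiply to $n_3^{-m}$. The $m$ values of $t$ on the pairs determine all the others, and they are subject to one equation at the root. The sum over these values is therefore an average.

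A diagram is \emph{coherent} if every pair joins an upward edge to a downward edge. Let $w(\Gamma)$ be the limit of the number of assignments of row and column indices, multiplied by the normalizing powers of $n_1$ and $n_2$.

For an edge $e$, let $S_e$ be the set of pairs with exactly one leaf below $e$. It is nonempty, because the number of leaves below $e$ is odd. Two edges $e,f$ are \emph{equivalent} if $S_e=S_f$. This means that $\{e,f\}$ is an edge cut of the diagram. We call the side of the cut that does not contain the root the \emph{piece} between $e$ and $f$.

In a coherent diagram, row indices travel along directed closed paths, and each such path crosses a cut equally often in both directions. The same is true of column indices. Thus equivalent edges cross their cut in opposite directions and carry the same $(i,j)$. Their values of $t$ differ by the total shift of the piece between them. We put two masked edges in the same \emph{group} if they are equivalent and this shift is zero, and we define
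\[
M(\Gamma)=\prod_{\text{groups }I}\E\,\xi_{111}^{|I|}.
\]

\begin{lemma}\label{lemDiag}
For each of the three quantities in Theorem \ref{thmG}, the variance tends to zero, and the expectation tends to
\begin{equation}\label{diagsum}
\sum_\Gamma\kappa(\Gamma)\,w(\Gamma)\,M(\Gamma).
\end{equation}
The sum is over its coherent diagrams of total shift zero.
\end{lemma}

\begin{proof}
There are finitely many diagrams, and $\xi$ is bounded.

Consider Model L. If a pair is not coherent, its value of $t$ has coefficient $\pm2$ in the root equation. That equation then holds for a fraction at most $2/n_3$ of the assignments. For a coherent diagram, the root equation says that the total shift is zero. The value of $t$ on an edge $e$ is a constant plus a signed sum of the values on the pairs in $S_e$. Hence two inequivalent edges have the same $t$ for a fraction $1/n_3$ of the assignments. Outside these assignments the expected product of masks is $M(\Gamma)$.

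Consider Model S. After substitution, a term is a product of $c$ traces in its $2m$ leaves, with normalization $n^{-m-c}$. Form the graph whose vertices are the free row and column indices and whose edges are the pairs. It has $m$ edges and at most $c$ components, and hence at most $m+c$ vertices. The term is $O(1/n)$ unless this graph is a forest with one tree for each trace.

In the forest case, each trace walks along every edge of its tree once in each direction, so the diagram is coherent. The word below an edge $e$ of the diagram is a walk from the row index of $e$ to its column index, and $S_e$ is the path joining them in the forest. Inequivalent edges therefore have different endpoints. They have the same $(i,j)$ for a fraction at most $1/n$ of the assignments, and (\ref{diagsum}) follows again.

For the second moment, use two trees. A pair joining the trees costs a factor $O(1/n_3)$ in Model L, by the root equations. It costs $O(1/n)$ in Model S, by the vertex count. If there is no such pair, then no edge of one tree is equivalent to an edge of the other, and the limit factors. So the second moment tends to the square of (\ref{diagsum}).
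\end{proof}

We will also use a factorization. Both edges around a piece carry the same $(i,j)$, and the number of index assignments inside the piece does not depend on $(i,j)$. Consequently
\begin{equation}\label{cut}
w(\Gamma)=w(\Gamma')\,w(\Gamma'').
\end{equation}
Here $\Gamma'$ is obtained by deleting the piece and joining the two edges. The diagram $\Gamma''$ is the piece with its two edges joined to each other, normalized by an extra factor $1/(n_1n_2)$.

A \emph{link} is a pair of equivalent internal edges, one of which is a child of the other.

\begin{lemma}\label{lemLink}
Let $\Gamma$ be coherent, with $M(\Gamma)\ne0$ and no link. Then every equivalence class contains at most two internal edges. If all internal edges are masked, then each masked root edge is equivalent to another masked root edge.
\end{lemma}

\begin{proof}
Since $\E\xi=0$, every masked edge has an equivalent masked edge, which we call a partner.

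Suppose that two nested internal edges are equivalent, and choose such edges $e$ above $e'$ at minimal distance. There is no link, so a masked edge $f$ lies strictly between them. Let $B$ be the set of leaves that are below $e$ and not below $e'$. These leaves are paired among themselves. The set $S_f$ contains $S_e$, and by minimality it also contains a pair inside $B$.

Let $f'$ be a partner of $f$. It separates a pair inside $B$, so it lies strictly below $e$ and is neither $e'$ nor below $e'$. It also separates a pair of $S_e$, so it lies above a leaf below $e'$. Thus $f'$ lies strictly between $e$ and $e'$. The edges $f,f'$ are nested, contrary to minimality.

So equivalent internal edges are never nested. Fix a pair in $S_e$. Each edge equivalent to $e$ lies above one of its two leaves, and edges above the same leaf are nested. This proves the first claim.

Now let $e$ be a masked root edge whose partner $e'$ lies strictly below a root edge $f$. Then $f\neq e$. Every pair in $S_e$ joins a leaf below $e$ to a leaf below $e'$, so $S_e\subset S_f$. The partner of $f$ is not nested with $f$ and separates these pairs, so it is $e$ or lies below $e$. Every pair in $S_f$ therefore has a leaf below $e$, which gives $S_f\subset S_e$. Then the nested edges $f,e'$ are equivalent, a contradiction.
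\end{proof}

\subsection{Proof of Theorem \ref{thmG}}

We use induction on $k$. The limit of $|\T H_k|^2$ follows from the first assertion at level $k-1$, or from Lemma \ref{lemDiag} if $k=0$. By that lemma it remains to evaluate (\ref{diagsum}).

\emph{Diagrams with a link cancel.} In such a diagram, choose the link $(e,e')$ whose upper edge $e$ comes first in depth-first order. The child $e'$ is determined by $e$, since the leaves below the other children are paired among themselves. The piece between $e$ and $e'$ consists of a monomial of some $h_j$ with $1\le j\le k$, one distinguished occurrence of $\T Z_{j-1}$, and the paired expansions of the other arguments. Coherence forces the distinguished occurrence to have no adjoint in that monomial. Closing the piece thus gives exactly a coherent diagram of $(\partial h_j)[\T G,\T Z_{j-1}]$.

Fix everything outside this piece, and fix the total shift $l$ of the piece. Replace the piece by any other such piece of shift $l$. The sets $S_f$ of outside edges, including $e$ and $e'$, do not change, and neither do their groups. In particular, $(e,e')$ is still the first link. No inside edge is equivalent to an outside edge, because its set $S_f$ consists of pairs inside the piece. Thus $\kappa$ and $M$ split into an inside and an outside factor, and so does $w$ by (\ref{cut}). By Lemma \ref{lemDiag}, the induction hypothesis and (\ref{free}), the inside factors sum to
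\[
\lim\E\,(\zeta^{\pm l}\partial h_j)[\T G,\T Z_{j-1}]=\GG_{s_{j-1}}(\zeta^{\pm l}\partial h_j)=0 .
\]

\emph{Diagrams without a link.} For $\langle\T Z_k,\T H_k\rangle$ the two root edges are equivalent, and only one of them is masked. By Lemma \ref{lemLink}, a diagram with $M\ne0$ would leave that edge without a partner. Hence the limit is zero.

For $|\T H_k|^2$ the two root edges form a class by themselves. The sum (\ref{diagsum}) is then the sum of $\kappa wM$ over all pieces that consist of two paired expansions of $h_k$, with total shift zero and no link. We already know that this limit is $s_k/a$.

For $F[\T G,\T Z_k]$, Lemma \ref{lemLink} shows that the masked root edges are matched with each other. Each matched pair encloses a piece of the kind just described and contributes the factor $\E\xi^2=a$. The pieces can be chosen independently. By (\ref{cut}), summing over them gives a factor $a\cdot s_k/a=s_k$ for each matched pair. The other root edges are leaves and are paired among themselves. The result is Wick's formula for $\GG_{s_k}(F)$. $\Box$

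\section{Convergence Analysis}

Let $\rho<p<1$, and choose $\varepsilon>0$ so small that
\[
\theta=(1+\varepsilon)\frac{\rho(1-p)}{p(1-\rho)}<1 .
\]

\begin{theorem}\label{thmL}
In Model L, for every $K$, the output of Algorithm \ref{alg} satisfies $|\T X_K-\T Y|^2\to v_K$, where $v_K$ is deterministic and
\begin{equation}\label{rate}
v_K\le\theta^Kv_0+\frac{(1+\varepsilon)\,\rho\,\sigma^2}{p(1-\rho)(1-\theta)} .
\end{equation}
\end{theorem}

As $\varepsilon\to0$, the last term tends to $\rho\sigma^2/(p-\rho)$.

A \emph{regular shrinker} is a choice of one map $g$ for each band, of the following kind. In Model L, $g$ is Lipschitz and commutes with unitary rotations and complex conjugation. In Model S, $g$ replaces each singular value $x$ by $\sqrt n\,f(x/\sqrt n)$, where $f$ is odd, smooth and compactly supported. Such a map is Lipschitz in the Frobenius norm, uniformly in $n$.

\begin{theorem}\label{thmS}
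In Model S there are regular shrinkers $g_0,g_1,\dots$, depending only on $(\mu_b)$, $\alpha$, $p$, $\sigma$ and $\varepsilon$, such that the iteration
\[
\T X_0=0,\qquad\T Q_k=\T X_k+\big(\T B-P_\Omega(\T X_k)\big)/p,\qquad\T X_{k+1}=\T Q_k-g_k(\T Q_k)
\]
satisfies $|\T X_K-\T Y|^2\to v_K$ for every $K$, with the bound (\ref{rate}).
\end{theorem}

\subsection{One Iteration}

Call a random tensor $\T E$ \emph{approximable} if for every $\eta>0$ there is a polynomial scheme whose last term $\T H$ satisfies
\[
\limsup\,\mathbb P(|\T E-\T H|>\eta)\le\eta .
\]
A tensor that can be approximated in this sense by approximable tensors is approximable. For approximable $\T E$, Theorem \ref{thmG} shows that $|\T E|^2$ tends to a constant $u$, and that
\begin{equation}\label{resid}
|P_\Omega(\T E)|^2=p\,|\T E|^2+p\,\langle\xi\circ\T E,\T E\rangle\to pu .
\end{equation}

We record how Theorem \ref{thmG} passes from polynomials to other functions.

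In Model L, products of traces span the polynomials that are invariant under simultaneous left and right unitary rotations \cite{LP1990}. It follows that products of traces times one word span the equivariant polynomial maps. Average the empirical law of $(\omega^\ell,\hat G^{(\ell)},\hat Z_k^{(\ell)})$ over these rotations. By Theorem \ref{thmG}, all its moments converge to those of a uniform point on the circle and independent Gaussian matrices. That law is determined by its moments. So averages converge for every invariant function that has polynomial growth and is continuous almost everywhere. In particular, averages of fourth powers are bounded, and the real slices of a polynomial tensor are negligible in $|\cdot|$. Moreover, a square integrable map that commutes with rotations and conjugation is an $L^2$ limit of open polynomials. To see this, truncate its Fourier--Hermite expansion.

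In Model S, Theorem \ref{thmG} gives the moments of the singular values of each slice of a polynomial tensor, divided by $\sqrt n$. They converge to those of the Gaussian model, whose limiting law has compact support.

In both models we can construct a white tensor $\T G_0$ such that $\T Y$ is approximated by open polynomials in $\T G_0$. In Model L, keep the singular vectors of each slice of $\T G_0$, and apply a Borel map that sends the law of its singular values to that under $\mu_b$. This equivariant map is square integrable, so its polynomial approximations apply by Markov's inequality. In Model S, give $\T G_0$ the singular vectors of $\T Y$, with the singular values in the same order. Then approximate the quantile map from the quarter-circle law to $\mu_b$ by odd polynomials in $L^2$. We include $\T G_0$ and $\T W$ in the list $\T G$. Thus $\T Y+\sigma\T W$ is approximable.

For $\tau>0$, let $\T Q^\circ=\T Y+\sqrt\tau\,\T G'$ with $\T G'$ white and independent of $\T Y$. For a regular shrinker define
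\begin{equation}\label{mgamma}
m_b=\lim|g(\T Q^\circ)|_b^2,\qquad\gamma_b=\tau^{-1}\lim\langle g(\T Q^\circ),\T Q^\circ-\T Y\rangle_b .
\end{equation}

\begin{lemma}\label{lemStep}
Let $\T E$ be approximable with $|\T E|^2\to u>0$. Let $\T W'$ be a new white tensor, let $\delta\ge0$, and put
\[
\T Q=\T Y+\sigma\T W+\xi\circ\T E+\sqrt\delta\,\T W',\qquad\tau=\sigma^2+au+\delta .
\]
\begin{enumerate}
\item In Model L, the rotation-averaged empirical law of the slices of $\T Q$ in band $b$ converges in $W_2$ to the law of $Y+\sqrt\tau Z$, with independent $Y\sim\mu_b$ and standard $Z$.
\item Let $g$ be a regular shrinker with all $\gamma_b\ne0$, and put $\T X^+=\T Q-g(\T Q)/\gamma_b$ in band $b$. Then $\T E^+=\T Y+\sigma\T W-\T X^+$ is approximable, and
\[
|\T X^+-\T Y|^2\to v^+=\sum_b\pi_b\Big(\frac{m_b}{\gamma_b^2}-\tau\Big),\qquad|\T E^+|^2\to\sigma^2+v^+ .
\]
\end{enumerate}
\end{lemma}

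\begin{proof}
First consider the ideal model, in which $\xi\circ\T E$ is replaced by an independent Gaussian tensor $\T Z^\circ$ with independent entries of variance $au$. Then $\T Q$ has the law of $\T Q^\circ$, and in band $b$
\[
|\T X^+-\T Y|_b^2\to\tau-2\tau+m_b/\gamma_b^2,\qquad\langle\T X^+-\T Y,\T Q-\T Y\rangle_b\to0 .
\]
Given $\T Y$ and $\T Q$, the conditional means of $\T W$ and $\T Z^\circ$ are multiples of $\T Q-\T Y$. So in the limit $\T X^+-\T Y$ is uncorrelated with both of them at every frequency. These correlations are real, by symmetry under conjugation. This gives the stated limits in the ideal model, and shows that $\T E^+$ is uncorrelated with $\T Z^\circ$ there.

Now fix $\eta>0$. Choose a scheme whose last term $\T H$ approximates $\T E$ within $\eta$, and an open polynomial $y$ that approximates $\T Y$ within $\eta$. Add $\T W'$ to the list $\T G$, put $\T Z=\xi\circ\T H$, and let
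\[
\tilde{\T Q}=y(\T G_0)+\sigma\T W+\T Z+\sqrt\delta\,\T W' .
\]
Then $|\T Q-\tilde{\T Q}|=O(\eta)$ with limiting probability at least $1-2\eta$. By Theorem \ref{thmG}, $\T Z$ may be replaced in all moments by an independent Gaussian tensor of some variance $s$, and $s\to au$ as $\eta\to0$. This Gaussian model tends to the ideal model in mean square as $\eta\to0$. Part 1 follows.

For part 2, consider the equivariant function
\[
e(\zeta,G,Z)=y(G_0)+\sigma W-\tilde Q+g(\tilde Q)/\gamma_b .
\]
Since $g$ is Lipschitz, $e(\T G,\T Z)$ is within $O(\eta)$ of $\T E^+$. Choose an open polynomial $h$ within $\eta$ of $e$ in the Gaussian model. In Model L this is a truncated expansion. In Model S it comes from approximating each $f$ by an odd polynomial on the support of the limiting singular value law. By the remarks preceding the lemma, $|h(\T G,\T Z)-e(\T G,\T Z)|$ has the same limit as in the Gaussian model.

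It remains to enforce (\ref{free}). Let $\beta(\zeta)$ be the limiting Gaussian mean of $\partial h$ at frequency $\zeta$. It is a real combination of powers of $\zeta$. By Gaussian integration by parts, $s\beta(\zeta)$ is the correlation of $h$ with $Z$ at that frequency. The corresponding ideal correlation is zero, and $au>0$. Hence $\beta\to0$ in $L^2$ over the frequencies as $\eta\to0$. The polynomial $h-\beta(\zeta)Z$ satisfies (\ref{free}), and it extends the scheme by one step. So $\T E^+$ is approximable. Theorem \ref{thmG}, followed by $\eta\to0$, shows that $|\T E^+|^2$ and $|\T E^+-\sigma\T W|^2$ have their ideal limits.
\end{proof}

\subsection{Proof of Theorem \ref{thmL}}

We show by induction that $\T E_k=\T Y+\sigma\T W-\T X_k$ is approximable, with
\[
|\T X_k-\T Y|^2\to v_k>0,\qquad |\T E_k|^2\to\sigma^2+v_k .
\]
This holds for $k=0$. Assume it for $k$. By (\ref{resid}),
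\[
\hat\tau_0\to\tau_0=\sigma^2+a(\sigma^2+v_k)>0,\qquad\hat\tau\to\tau=(1+\varepsilon)\tau_0 .
\]
By (\ref{pseudo}), the tensor $\T Q$ in Step 2 differs by $o(1)$ from the tensor of Lemma \ref{lemStep} with $\delta=\varepsilon\tau_0$.

The map $g_\tau$ is not Lipschitz, so we approximate it. Note that $g_\tau(X)=\sqrt\tau\,g_1(X/\sqrt\tau)$. Let $Q_b=Y+\sqrt\tau Z$, with $Y\sim\mu_b$ and $Z$ standard. By Lemma \ref{lemSure}, $g_1(Q_b/\sqrt\tau)$ is square integrable. Given $\eta>0$, there is a regular shrinker $\tilde g$ with
\[
\E\|(g_1-\tilde g)(Q_b/\sqrt\tau)\|^2\le\eta^3\qquad\text{for all }b .
\]
Indeed, take a smooth compactly supported approximation and average it over rotations and conjugation. The function
\[
\psi(A)=\E\big\|(g_1-\tilde g)\big(A+\sqrt{\varepsilon/(1+\varepsilon)}\,Z\big)\big\|^2
\]
is invariant and continuous, and by Lemma \ref{lemSure} it has at most quadratic growth.

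Condition on everything except $\T W_k$. In band $b$, the conditional mean of $n_1n_2|(g_1-\tilde g)(\T Q/\sqrt{\hat\tau})|_b^2$ is the average of $\psi$ over the slices of $(\T X_k+\T R/p)/\sqrt{\hat\tau}$. By part 1 of Lemma \ref{lemStep} with $\delta=0$, this average has a limit of at most $\eta^3$. By Markov's inequality, $g_{\hat\tau}(\T Q)$ is within $O(\eta)$ of $\sqrt\tau\,\tilde g(\T Q/\sqrt\tau)$ in every band, with limiting probability $1-O(\eta)$.

Define
\[
m_b=\frac{\E\|g_\tau(Q_b)\|^2}{n_1n_2},\qquad t_b=\frac{\E\|T(Q_b)\|^2}{n_1n_2},\qquad\gamma_b=\frac{\E\,g_\tau(Q_b)\cdot(Q_b-Y)}{\tau n_1n_2}.
\]
Letting $\eta\to0$ gives $|g_{\hat\tau}(\T Q)|_b^2\to m_b$. Also $|T(\T Q)|_b^2\to t_b$, because $\|T\|$ is Lipschitz. Lemma \ref{lemSure} and Theorem \ref{thmD} give
\begin{equation}\label{gam}
\gamma_b=1-\rho+\frac{m_b-t_b}{2\tau},\qquad t_b\le(1-\rho)\tau .
\end{equation}
Thus $\gamma_b\ge(1-\rho)/2$ and $\hat\gamma_b\to\gamma_b$. The constants (\ref{mgamma}) of the approximating shrinkers tend to $m_b,\gamma_b$ as $\eta\to0$. Hence part 2 of Lemma \ref{lemStep} holds for $\T X_{k+1}$, with
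\[
v_{k+1}=\sum_b\pi_b\big(m_b/\gamma_b^2-\tau\big).
\]
This number is positive. In a band with nonzero energy, $\mu_b$ is not a point mass, so $Y$ is not a function of $Q_b$. The induction is complete.

By (\ref{gam}),
\[
m_b\le\tau\big(2\gamma_b-(1-\rho)\big)\le\frac{\tau\gamma_b^2}{1-\rho}.
\]
Therefore
\begin{equation}\label{rec}
v_{k+1}\le\frac{\rho}{1-\rho}\,\tau=\theta v_k+\frac{(1+\varepsilon)\rho\,\sigma^2}{p(1-\rho)},
\end{equation}
and (\ref{rate}) follows by summing a geometric series. $\Box$

\subsection{Proof of Theorem \ref{thmS}}

Fix a band and $\tau>0$. The symmetrized singular value law of a slice of $\T Q^\circ/\sqrt n$ converges to the free convolution of the symmetrization of $\mu_b$ with a semicircle law of variance $\tau$ \cite{BG2009}. This limit has an even, bounded, compactly supported density $\varphi$ \cite{Biane1997}. Write
\[
H\varphi(x)=\mathrm{p.v.}\int\frac{\varphi(y)}{x-y}\,dy .
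\]
Stein's identity and the divergence formula for singular value maps \cite{CST2013} give, for real and for complex slices,
\[
m_b=\int f^2\varphi,\qquad\gamma_b=\iint\frac{f(x)-f(y)}{x-y}\,\varphi(x)\varphi(y)\,dx\,dy=2\int f\,(H\varphi)\,\varphi .
\]
We use the identity $\int(H\chi)^2\chi=\frac{\pi^2}3\int\chi^3$, valid for real $\chi\in L^3(\R)$ \cite{Voi1993}. The function $H\varphi$ is odd, so it can be approximated in $L^2(\varphi)$ by admissible functions $f$. Hence
\[
\sup_f\frac{\gamma_b^2}{m_b}=4\int(H\varphi)^2\varphi=\frac{4\pi^2}3\int\varphi^3 .
\]

Let $\chi$ be the restriction of $\varphi$ to a symmetric interval of mass $1-\alpha$. It describes the smallest $n-r$ singular values. Apply the first assertion of Theorem \ref{thmD} to complex matrices of rank at most $r$ with limiting law $\mu_b$. In the limit it gives
\[
\int x^2\chi\le(1-\alpha)^2\tau .
\]
Also $2\int x\,(H\chi)\chi=(\int\chi)^2=(1-\alpha)^2$. By the Cauchy--Schwarz inequality,
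\[
\frac{4\pi^2}3\int\varphi^3\ge\frac{4\pi^2}3\int\chi^3=4\int(H\chi)^2\chi\ge\frac{(1-\alpha)^4}{\int x^2\chi}\ge\frac{1-\rho}\tau .
\]
We can therefore choose $f$, and rescale it, so that
\[
\gamma_b=1,\qquad m_b-\tau\le(1+\varepsilon)\frac{\rho}{1-\rho}\,\tau .
\]
At iteration $k$, make this choice in every band with $\tau=\sigma^2+a(\sigma^2+v_k)$. Equation (\ref{pseudo}) and Lemma \ref{lemStep} with $\delta=0$ then show, by induction, that $v_{k+1}$ is bounded by the right side of (\ref{rec}). If $\tau=0$ at some iteration, the limiting error is already zero, and taking $g_k=0$ from then on keeps it zero. $\Box$

\section{Optimality and Applications}

\subsection{The Threshold Is Sharp}

For $p>\rho$, Theorems \ref{thmL} and \ref{thmS} give a limiting mean squared error $O(\sigma^2)$. No estimator does this for $p<\rho$. The argument is a rate-distortion bound of the kind used in \cite{WV2012}.

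\begin{theorem}\label{thmlow}
Let $\T Y$ be the tensor (\ref{factor}), with $\rho$ given by (\ref{rho}). There is $c>0$, depending only on an upper bound for $n_2/r$, such that every estimator $\T X$ based on $(\T B,\Omega)$ satisfies
\[
\E|\T X-\T Y|^2\ge c\,\sigma^{2p/\rho}\qquad(0<\sigma\le1).
\]
In particular, if $p<\rho$, the ratio of the error to $\sigma^2$ is unbounded as $\sigma\to0$, in the size limit of either model.
\end{theorem}

\begin{proof}
Collect the entries in the first $r$ rows or the first $r$ columns of the slices with $0\le\ell\le n_3/2$. In real orthonormal coordinates they form a vector $V\in\R^{\rho N}$.

A slice has the form $AC/\sqrt{n_2}$ with independent Gaussian matrices $A$ and $C$. Let $A_1$ and $C_1$ be their leading $r\times r$ blocks. Given $C$, the first $r$ columns have independent Gaussian rows, with covariance determined by $C_1^*C_1/n_2$. Given $A$ and $C_1$, the rest of the first $r$ rows has independent Gaussian columns with covariance $A_1A_1^*/n_2$. The determinants of these Wishart matrices are products of independent chi-squared variables, up to scaling. Their expected logarithms are at least $-r(3+\log(n_2/r))$. By the chain rule, the differential entropy of $V$ is at least $-K\rho N$, where $K$ depends only on the bound for $n_2/r$.

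Each entry of $\T Y$ has variance $r/n_2\le1$. So the mutual information between $V$ and $(\T B,\Omega)$ is at most $\frac{pN}2\log(1+\sigma^{-2})$. Put $D=\E|\T X-\T Y|^2$. The Gaussian law maximizes entropy for a given second moment, and therefore
\[
\frac{\rho N}2\log\frac{2\pi eD}{\rho}\ge-K\rho N-\frac{pN}2\log(1+\sigma^{-2}).
\]
Since $\rho\ge r/n_2$, the claim follows.
\end{proof}

\subsection{Two Examples}

The video in \cite{Xu2020} has frames of size $144\times256$, and half of its entries are observed. For tensors from Model L with these slices and $p=1/2$, the condition $p>\rho$ holds exactly for $r\le53$. The bound $3\rho N+1$ for Gaussian measurements \cite{LFLY2018} covers $r\le15$ with the same number of observations. For $r=20$ we have $\theta<0.26(1+\varepsilon)$. These figures come from the formulas and are not experiments on that video.

For $n_3=1$, Theorem \ref{thmS} is a statement about matrices. Let $Y=AC/\sqrt n$ be an $n\times n$ product of Gaussian factors with rank $r\sim\alpha n$. For every $p>\alpha(2-\alpha)$ and $\eta>0$, the iteration reaches relative error $\eta$ after $O(\log(1/\eta))$ SVDs, with probability tending to one.

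\section{Conclusion}

For tensors of low tubal rank with uniformly random singular vectors, stable completion from random entries has the sharp threshold $p=\rho$. Above it, a t-SVD iteration converges linearly from zero, so there is no range of sampling rates in which stable recovery is possible but computationally hard. The same holds for square matrices of proportional rank. The proof replaces the TRIP by a Gaussian description of the sampling noise along the iteration, and combines it with a risk bound that holds for all singular values. Exact recovery at a finite size, and an extension to deterministic singular vectors, remain open at this threshold.

\end{document}
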